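# On the job rotation problem for random matrices: a circular law in max-algebra

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal values of the job rotation problem (JRP) for an $n\times n$ matrix are the coefficients of its characteristic maxpolynomial. We find their asymptotics, uniformly in the number of rotated jobs, when the entries are independent with a common law in the Gumbel domain of attraction (normal, exponential, lognormal, ...). We also show that the centred and scaled max-algebraic eigenvalues have a universal limit distribution. It is the law of $\log(F(W)/W)$, where $W$ is the product of two independent standard exponential variables and $F(x)=1-2\sqrt x\,K_1(2\sqrt x)$ is its distribution function. For symmetric matrices the same holds with $W$ the square of one exponential variable and $F$ its distribution function.

For independent entries we prove two further results. If the law also has a log-concave density, all but $o(n)$ terms of the characteristic maxpolynomial are inessential. If its scale function tends to infinity, the same limit law describes the logarithms of the moduli of the ordinary eigenvalues of $(\omega_{ij}e^{a_{ij}})$, where the $\omega_{ij}$ are independent uniform phases.

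*Keywords:* job rotation problem, principal submatrix, random assignment, characteristic maxpolynomial, circular law.

*AMS classification:* 15A80, 60B20, 60C05, 90C27

## 1 Introduction

In the assignment problem we choose one entry from every row and every column of a square matrix so that the total is as large as possible. The *job rotation problem*, studied by Butkovič and Lewis [9], limits the number of people who take part. Let $a_{ij}$ be the benefit of moving employee $i$ to the job of employee $j$, and suppose that exactly $k$ of the $n$ employees are to be reassigned. The jobs they take must be the jobs they vacate. So we seek the $k\times k$ principal submatrix of $A=(a_{ij})$ with the best assignment value. As in [9], we call this task JRP$(A,k)$ and denote its optimal value by $\delta_{n-k}(A)$.

These values are the coefficients of the characteristic polynomial of $A$ in max-algebra, whose $n$ roots are the max-algebraic eigenvalues of $A$. In linear algebra the spectrum of a large random matrix is described by the circular law, or by the semicircle law if the matrix is symmetric. We find the corresponding laws in max-algebra, and with them the typical value of JRP$(A,k)$.

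Suppose that the entries are independent and have a common law in the Gumbel domain of attraction. Let $b_n$ and $s_n$ be the centring and scaling constants for the largest entry of a row. For instance, $b_n=\log n$ and $s_n=1$ for the standard exponential law. We prove that, in probability and uniformly in $2\le k\le n$,

$$\delta_{n-k}(A)=k\,b_n+n\,s_n\big(\Phi(k/n)+o(1)\big).$$

The function $\Phi$ does not depend on the law of the entries. It is given parametrically, for $\kappa>0$, by

$$\alpha=1-2\sqrt\kappa\,K_1(2\sqrt\kappa),\qquad \Phi(\alpha)=\alpha\log\alpha-\alpha+(1-\alpha)\log\kappa+2K_0(2\sqrt\kappa)+2\gamma. \tag{1}$$

Here $K_0,K_1$ are modified Bessel functions and $\gamma$ is Euler's constant. Moreover, the proportion of eigenvalues above $b_n+s_n\log(\alpha/\kappa)$ tends to $\alpha$. Symmetric matrices obey a law of the same form, with $\alpha=1-e^{-\sqrt\kappa}$ and a correspondingly modified $\Phi$.

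These results concern random instances, and they do not decide the worst-case complexity of JRP. Laws outside the Gumbel domain, such as the uniform and Pareto laws, are not covered.

Section 2 reviews earlier work. Section 3 sets up the model and shows that a few open paths can be closed into cycles at little cost. Section 4 solves an auxiliary matching problem. The main results are Theorems 6 and 7 in Section 5. That section also shows, for independent entries and under one extra assumption in each case, that almost all terms of the characteristic maxpolynomial are inessential (log-concave density, Theorem 9) and that the new law governs ordinary eigenvalues of matrices with very heavy tails (scale tending to infinity, Theorem 10).

## 2 An overview of known results

Let $N=\{1,\dots,n\}$. A *rotation of order $k$* is a collection of node disjoint directed cycles covering exactly $k$ nodes of $N$. Its weight is the sum of $a_{ij}$ over its arcs. Thus $\delta_{n-k}(A)$ is the greatest weight of a rotation of order $k$, and $\delta_n(A)=0$. The *characteristic maxpolynomial* [10] is

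$$\chi_A(x)=\max_{0\le k\le n}\big(\delta_{n-k}(A)+(n-k)x\big).$$

If $\delta_0(A)$ is finite, there are unique real numbers $\lambda_1\ge\dots\ge\lambda_n$ such that

$$\chi_A(x)=\sum_{i=1}^n\max(x,\lambda_i). \tag{2}$$

We call them the *(max-algebraic) eigenvalues* of $A$. They give the generic orders of magnitude of the eigenvalues of a matrix over a valued field [1].

A term of $\chi_A$ is *essential* if it alone attains the maximum for some $x$. The number of essential terms is one more than the number of distinct eigenvalues. These terms can be found in polynomial time [8, 12], so the difficulty of JRP lies in the others. Solvable special cases are given in [9], and inequalities for the coefficients of symmetric matrices in [15].

For random matrices, results are known at the two ends of the range of $k$.

* For $k=n$ and independent exponential *costs*, the minimum tends to $\pi^2/6$. This was predicted by Mézard and Parisi [19] and proved by Aldous [2, 3].
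* For $k=n$ and normal or other light-tailed benefits, the leading term of the maximum is found in [16, 21]. Our constant $\Phi(1)=2\gamma-1$ agrees with the large-dimension expansion of the Mézard–Parisi solution [14].
* The eigenvalue $\lambda_1$ is the maximum cycle mean. Its analogue for exponential costs is studied in [18].

If the submatrix need not be principal, the expected optimum for exponential costs is known exactly for every $k$ [17, 22]. Aldous [4] studied cheapest undirected paths through a given proportion of the nodes, by the cavity method and numerically. We know of no earlier limit law for JRP with $k/n$ strictly between 0 and 1, or for the max-algebraic spectrum.

For ordinary eigenvalues, the circular law holds when the entries have finite variance [23]. Bordenave, Caputo and Chafaï [7] treated power tails of index between 0 and 2. Theorem 10 concerns tails heavier than any power.

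Several ingredients of our proof come from these and related papers. Solving a recursion on an infinite tree and returning to finite matrices by conditional expectations is the method of Aldous [2, 3]. Allowing unmatched nodes at a fixed penalty follows Wästlund [24]. A tree with a distinguished perfect matching appears in the planted matching problem of Moharrami, Moore and Xu [20]. Gamarnik, Nowicki and Swirszcz [11] solved the matching recursion for sparse random graphs with exponential weights. The part of Theorem 4 that we use for symmetric matrices is essentially their result.

## 3 Random matrices and partial rotations

Let $a$ be a real random variable. For $t>1$ put

$$U(t)=\inf\{x:\ \mathbb P(a>x)\le 1/t\},\qquad s(t)=U(et)-U(t).$$

Throughout the paper we assume that $s(t)>0$ for large $t$ and

$$\lim_{t\to\infty}\frac{U(tx)-U(t)}{s(t)}=\log x\qquad\text{for all }x>0. \tag{G}$$

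This is equivalent to $a$ lying in the Gumbel domain of attraction [13, Section 1.1]. We put $b_n=U(n)$ and $s_n=s(n)$.

In the *independent model* the entries of $A$ are independent copies of $a$. In the *symmetric model* this holds on and above the diagonal, and $a_{ji}=a_{ij}$. Let $X=(\xi_{ij})$, where $\xi_{ij}=(a_{ij}-b_n)/s_n$. Then

$$\delta_{n-k}(A)=kb_n+s_n\delta_{n-k}(X),\qquad \lambda_i(A)=b_n+s_n\lambda_i(X).$$

Let $X^\circ$ be $X$ with its diagonal replaced by $-\infty$. We write *whp* for "with probability tending to 1".

We may assume that $a_{ij}=U(ne^{\eta_{ij}})$, where the $\eta_{ij}+\log n$ are standard exponential variables. Then $\xi_{ij}=g_n(\eta_{ij})$, where

$$g_n(x)=\big(U(ne^x)-U(n)\big)/s_n .$$

The function $g_n$ is nondecreasing, and $g_n(x)\to x$ by (G). In particular $n\,\mathbb P(\xi_{ij}>x)\to e^{-x}$.

**Lemma 1.**

1. For every real $x$, $\ \mathbb E\sum_{i,j}\big|(\xi_{ij}-x)^+-(\eta_{ij}-x)^+\big|=o(n)$.
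2. There is a constant $C$ such that $\mathbb P(\xi_{ij}\ge -Ct^{1/4})\ge t/n$ for all large $n$ and $1\le t\le 0.95n$.

*Proof.* Taking $x=e^2$ in (G) gives $s(et)/s(t)\to1$. Choose $t_0$ so that this ratio lies in $[e^{-1/4},e^{1/4}]$ for $t\ge t_0$. For an integer $x$, the number $|g_n(x)|$ is a sum of $|x|$ consecutive terms $s(ne^j)/s(n)$. Summing a geometric series and using monotonicity, we get

$$|g_n(x)|\le Ce^{|x|/4} \tag{3}$$

for all real $x$ with $ne^x\ge et_0$.

On $[t_0,et_0]$ we have $(1+e^{1/4})s(t)\ge s(t)+s(et)\ge s(et_0)>0$. Hence $1/s_n=O(n^{1/4})$. Since $U(et_0)-U(1/0.95)$ is a constant, (3) extends, with a larger $C$, to all $x$ with $ne^x\ge 1/0.95$. Statement 2 follows because $\mathbb P(\eta_{ij}\ge-\log t)=t/n$.

The expectation in statement 1 equals

$$n\int_{-\log n}^\infty\big|(g_n(z)-x)^+-(z-x)^+\big|\,e^{-z}\,dz .$$

For large $n$ the integrand vanishes when $z<x-1$. By (3) and dominated convergence the integral tends to 0. □

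The sum $\sum_{i,j}(\eta_{ij}-x)^+$ has mean $ne^{-x}$ and variance $O(n)$. So, in both models,

$$\frac1n\sum_{i,j}(\xi_{ij}-x)^+\to e^{-x}\ \text{ in }L^1,\qquad \mathbb E\sum_i(\xi_{ii}-x)^+=O(1). \tag{4}$$

A *partial rotation* is a collection of node disjoint directed paths and cycles without loops. A path may consist of a single node. The order is the number of nodes covered. From now on weights are taken from $X$.

**Lemma 2.** There is a function $\varphi$, with $\varphi(\varepsilon)\to0$ as $\varepsilon\to0$, such that in both models the following holds whp for each fixed $\varepsilon\in(0,1)$. Suppose that a partial rotation has order $l$, weight $w$ and at most $\varepsilon n$ paths. Then

$$\delta_{n-k}(X^\circ)\ge w-\varphi(\varepsilon)n\qquad\text{whenever }2\le k\le n\text{ and }|k-l|\le\varepsilon n .$$

*Proof.* Fix a set $R\subseteq N$ of size $r=\lceil n^{2/3}\rceil$. Call an arc $(i,j)$ with $i\ne j$ *good* if $\xi_{ij}\ge -Cn^{1/4}$. The following properties hold whp.

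(a) Any set of at most $4\varepsilon n$ entries has sum at most $(4\varepsilon\log(1/\varepsilon)+2\varepsilon)n$.

(b) If $I,J\subseteq N$ are disjoint and $|I|=|J|=q\ge\sqrt n$, then some arc from $I$ to $J$ has weight at least $-2C\sqrt{n/q}$.

(c) Every node has good arcs to at least $0.9n$ nodes, to at least $0.9r$ nodes of $R$, and from at least $0.9r$ nodes of $R$.

Property (a) follows from (4) with $x=\log(1/\varepsilon)$. Property (c) follows from Lemma 1 and the Chernoff bound. For (b), apply Lemma 1 with $t=3(n/q)\log(en/q)\le 3(n/q)^2$. The probability of failure for a given $q$ is at most

$$(en/q)^{2q}e^{-q^2t/n}=(en/q)^{-q}\le e^{-q},$$

and the sum of these bounds over $q\ge\sqrt n$ tends to 0.

Assume (a)–(c), and first let $k>r$. Delete the nodes of $R$ from the partial rotation. Then delete nodes, or add single nodes outside $R$, until its order is $k-r$. This takes at most $\varepsilon n+2r\le2\varepsilon n$ operations. Each removes at most two arcs and increases the number of paths by at most one. So the loss of weight is bounded by (a), and there are now at most $3\varepsilon n$ paths.

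While there are $p\ge3\sqrt n$ paths, form two disjoint groups of $\lfloor p/2\rfloor$ paths. By (b), we can join the end of a path in the first group to the start of a path in the second by an arc of weight at least $-2C\sqrt{3n/p}$. The total loss is at most

$$\sum_{p\le3\varepsilon n}2C\sqrt{3n/p}=O(n\sqrt\varepsilon).$$

Close each remaining path into a cycle by two good arcs through a separate node of $R$. This is possible because (c) offers at least $0.8r$ choices for each path. Among the unused nodes of $R$, each has good arcs to at least half of them and from at least half of them. By Hall's theorem these nodes can be covered by cycles of good arcs. We obtain a rotation of order $k$ without loops. In this last stage we used at most $2r$ good arcs, at a loss of $O(n^{11/12})$.

Now let $2\le k\le r$. Then $l\le2\varepsilon n$, so $w$ is bounded by (a). By (c) we can build greedily a path of good arcs on $k-1$ nodes outside $R$ and close it through $R$. This cycle has weight at least $-O(n^{11/12})$. □

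## 4 Matchings in sparse random graphs

For a graph $G$ with nonnegative edge weights $w$, let $\mu(G)$ be the greatest weight of a fractional matching. By linear programming duality, $\mu(G)$ is also the least total of a *cover*, that is, of a function $y\ge0$ on the nodes with $y(u)+y(v)\ge w(uv)$ for every edge.

We need two random graphs, with parameters $d,\tau>0$.

* $G_n$ is bipartite, with row nodes $1,\dots,n$ and column nodes $1',\dots,n'$. Each pair $ii'$ is an *idle* edge of weight $\tau$. Each pair $ij'$ with $i\neq j$ is an *ordinary* edge with probability $d/n$.
* $H_n$ has $n$ nodes and no idle edges. Each pair is an ordinary edge with probability $d/n$.

Ordinary edges have standard exponential weights, and all choices are independent. An idle edge will stand for an employee who does not take part.

It is convenient to specify $d$ and $\tau$ indirectly. Let $E_1,E_2$ be independent standard exponential variables. Fix $T>0$ and put $S=\min(E_1,T)$ and $S'=\min(E_2,T)$. For $G_n$ fix also $\kappa\in(0,T^2)$, and put

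$$Z=\min(S,\kappa/S'),\qquad \tau=\log(T^2/\kappa).$$

For $H_n$ put $Z=S$. In both cases let

$$d=T^2/\mathbb EZ,\qquad \rho=\mathbb E\big[Z\big(1+2\log(T/Z)\big)\big].$$

Locally these graphs look like the following random trees. Every node has a Poisson number of children, with mean $d$, attached by ordinary edges. In the case of $G_n$, a node that is not attached to its parent by an idle edge has one further child, attached by an idle edge.

The *node-rooted tree* grows from a single root without a parent. An *edge-rooted tree* grows from an ordinary or idle edge $uv$. Both $u$ and $v$ are roots, and each is regarded as the parent of the other.

**Lemma 3.** In each of these trees one can attach a random number $m(z)$ to every node $z$ that has a parent, so that

$$m(z)=\max\Big(0,\ \max_{z'\text{ child of }z}\big(w(zz')-m(z')\big)\Big) \tag{5}$$

and the following holds. Given the weighted ball of radius $h\ge 1$ about a root, the numbers $m(z)$ at distance $h$ from that root are independent. Each has the law of $\log(T/S)$ if the edge from $z$ to its parent is idle, and the law of $\log(T/Z)$ otherwise.

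*Proof.* By Kolmogorov's extension theorem it suffices to show that (5) preserves these laws. Suppose that the children of $z$ carry independent numbers with the stated laws. Let $Y$ be the right-hand side of (5), taken over the ordinary children only.

For $x\ge0$, the number of ordinary children with $w(zz')-m(z')>x$ is Poisson with mean $d\,e^{-x}\,\mathbb E[Z/T]=Te^{-x}$. Hence $\mathbb P(Y\le x)=\exp(-Te^{-x})$, so $Te^{-Y}$ has the law of $S$. This settles the case in which $z$ has no idle child.

If $z$ has an idle child $z'$, then

$$Te^{-m(z)}=\min\big(Te^{-Y},\ Te^{-\tau}e^{m(z')}\big).$$

This has the law of $\min(S,T^2e^{-\tau}/S')=Z$. □

**Theorem 4.** With the parameters above, in probability,

$$\frac{\mu(G_n)}n\to\rho+\tau\,\mathbb P(SS'>\kappa),\qquad \frac{2\mu(H_n)}n\to\rho .$$

*Proof.* We treat both graphs at once. For $H_n$ all terms involving idle edges are omitted.

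*A matching and a cover on the tree.* Let $u$ be a root. Each neighbour $z$ makes the *offer* $w(uz)-m(z)$. We say that $u$ *selects* $z$ if this offer is positive and exceeds all other offers. Add two zeros to the list of offers, and let $y(u)$ be the mean of its two largest members. Then $y(u)$ is nonnegative and at most the greatest weight at $u$. Almost surely no two offers coincide, so $y(u)=0$ if $u$ selects no neighbour.

Consider an edge-rooted tree, and let $w=w(uv)$. By (5), the events "$u$ selects $v$" and "$v$ selects $u$" both equal

$$\mathcal M=\{w>m(u)+m(v)\}.$$

Also $2y(u)\ge(w-m(v))+m(u)$, with equality on $\mathcal M$. Adding the same inequality for $v$, we get

$$y(u)+y(v)\ge w,\qquad\text{with equality on }\mathcal M. \tag{6}$$

For an idle root edge, $\mathbb P(\mathcal M)=\mathbb P(SS'>\kappa)$. For an ordinary root edge, let $Z'$ be an independent copy of $Z$. Since $\mathbb E[w;\,w>x]=(1+x)e^{-x}$ for $x\ge0$,

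$$d\,\mathbb E[w;\mathcal M]=\frac d{T^2}\,\mathbb E\Big[ZZ'\Big(1+\log\frac TZ+\log\frac T{Z'}\Big)\Big]=\rho .$$

Now let $o$ be the root of the node-rooted tree. Split $\mathbb E\,y(o)$ according to the selected edge, and use the Palm formula for the Poisson family of ordinary children. By (6) and the symmetry between $u$ and $v$,

$$\mathbb E\,y(o)=d\,\mathbb E_{\rm ord}[y(u);\mathcal M]+\mathbb E_{\rm idle}[y(u);\mathcal M]=\tfrac12\big(\rho+\tau\,\mathbb P(SS'>\kappa)\big). \tag{7}$$

*Local approximation.* Let $u$ be a node of any weighted graph with ordinary and idle edges, and suppose that the ball of radius $h$ about $u$ is a tree. Put independent numbers with the laws of Lemma 3 at distance $h$, and compute inwards by (5). Let $p_h(u,z)$ be the resulting probability that $u$ selects $z$, and let $y_h(u)$ be the resulting mean of $y(u)$. If the ball is not a tree, let these quantities be 0. For an edge $uv$ put

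$$x_h(uv)=\min\big(p_h(u,v),p_h(v,u)\big),\qquad \Delta_h(uv)=\big(w(uv)-y_h(u)-y_h(v)\big)^+ .$$

Since $\sum_zp_h(u,z)\le1$, the function $x_h$ is a fractional matching. The function $y_h$ becomes a cover when $\Delta_h$ is added at one end of every edge. So for every finite graph $G$,

$$\sum_{\rm edges}w\,x_h\ \le\ \mu(G)\ \le\ \sum_{\rm nodes}y_h+\sum_{\rm edges}\Delta_h . \tag{8}$$

In an edge-rooted tree, Lemma 3 shows that $p_h(u,v)$ and $p_h(v,u)$ are the conditional probabilities of $\mathcal M$ given the balls about $u$ and about $v$. By martingale convergence, both tend to the conditional probability of $\mathcal M$ given the whole weighted tree. Likewise $y_h(u)+y_h(v)$ tends to the conditional mean of $y(u)+y(v)$, which is at least $w$ by (6). Dominated convergence gives

$$\mathbb E[w\,x_h(uv)]\to\mathbb E[w;\mathcal M],\qquad \mathbb E\,\Delta_h(uv)\to0\qquad(h\to\infty). \tag{9}$$

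In the node-rooted tree, $\mathbb E\,y_h(o)=\mathbb E\,y(o)$ for every $h$.

*The finite graphs.* Let $G$ be $G_n$ or $H_n$, and let $\nu$ be its number of nodes. Fix $h$. Breadth-first exploration shows that the weighted ball about a given node converges in total variation to that of the node-rooted tree. Conditionally on a given edge being present, the union of the balls about its ends converges in the same sense to that of the edge-rooted tree.

The summands in (8) are bounded by the weight of the edge or by the total weight at the node, so they are uniformly integrable. The expected number of ordinary edges is $(1+o(1))d\nu/2$, and $G_n$ has $\nu/2$ idle edges. Take expectations in (8), divide by $\nu$, and let first $n$ and then $h$ tend to infinity. By (9), both bounds tend to the value in (7).

Finally, resampling one possible edge changes $\mu(G)$ by at most the larger of its old and new weights, an absent edge having weight 0. This change has second moment $O(1/n)$. The Efron–Stein inequality gives $\operatorname{Var}\mu(G)=O(n)$, which completes the proof. □

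## 5 JRP for random matrices

### 5.1 Eigenvalues and optimal values

Let $W=E_1E_2$ in the independent model and $W=E_1^2$ in the symmetric model. The distribution function of $W$ is, respectively,

$$F(\kappa)=1-\mathbb E\,e^{-\kappa/E_1}=1-2\sqrt\kappa\,K_1(2\sqrt\kappa)\qquad\text{or}\qquad F(\kappa)=1-e^{-\sqrt\kappa}.$$

In both cases $F$ is strictly concave, $F(0)=0$ and $F'(0+)=\infty$. Hence the equations

$$\alpha=F(\kappa),\qquad \theta=\log\big(F(\kappa)/\kappa\big) \tag{10}$$

put $\kappa\in(0,\infty)$, $\alpha\in(0,1)$ and $\theta\in\mathbb R$ in one-to-one correspondence, and $\theta$ decreases as $\alpha$ increases. Define

$$\Phi(\alpha)=\alpha\log\alpha-\alpha-\mathbb E[\log W;\ W\le\kappa].$$

This function extends continuously to $[0,1]$, with $\Phi(0)=0$ and $\Phi(1)=2\gamma-1$. In the independent model it equals (1). To see this, integrate by parts and use

$$\int_0^\kappa \frac{F(x)}x\,dx=\log\kappa+2K_0(2\sqrt\kappa)+2\gamma,$$

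which follows from $K_0'=-K_1$ and $K_0(z)=-\log(z/2)-\gamma+o(1)$ as $z\to0$.

In both models $\Phi'(\alpha)=\log\alpha-\log\kappa=\theta$, so $\Phi$ is strictly concave. Put

$$\psi(\theta)=\max_{0\le\beta\le1}\big(\Phi(\beta)+(1-\beta)\theta\big)=\Phi(\alpha)+(1-\alpha)\theta .$$

Then $\psi$ is differentiable and $\psi'(\theta)=1-\alpha$.

We need one more form of $\Phi$. Let $Z_*=\min(E_1,\kappa/E_2)$ in the independent model and $Z_*=\min(E_1,\sqrt\kappa)$ in the symmetric model. In both cases

$$\mathbb P(Z_*>z)=e^{-z}\,\mathbb P(W<\kappa\mid E_1=z).$$

Integrating this against $1$ and against $1+\log z$ gives $\mathbb EZ_*=\alpha$ and $\mathbb E[Z_*\log Z_*]=\alpha+\frac12\mathbb E[\log W;\,W\le\kappa]$. Therefore

$$\Phi(\alpha)=\alpha+\alpha\log\alpha-2\,\mathbb E[Z_*\log Z_*]. \tag{11}$$

**Theorem 5.** Assume (G). In both models and for every real $\theta$, both $\chi_X(\theta)/n$ and $\chi_{X^\circ}(\theta)/n$ tend to $\psi(\theta)$ in probability.

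*Proof.* We have $0\le\chi_X(\theta)-\chi_{X^\circ}(\theta)\le\sum_i(\xi_{ii}-\theta)^+$. By (4) it is enough to consider $X^\circ$. Let $\kappa$ and $\alpha$ correspond to $\theta$ by (10).

*The symmetric model.* Let $H$ be the graph on $N$ whose edges are the pairs with $\xi_{ij}>\theta$, weighted by $\xi_{ij}-\theta$. A rotation gives a fractional matching if each of its arcs counts one half. Conversely, a basic fractional matching consists of disjoint edges with value 1 and odd cycles with value $\frac12$ [5], so it arises from a rotation. Hence

$$\chi_{X^\circ}(\theta)=n\theta+2\mu(H).$$

By Lemma 1, replacing $\xi$ by $\eta$ changes $\mu(H)$ by $o(n)$ in probability. The graph then becomes $H_n$ with $d=e^{-\theta}=\kappa/\alpha$. This is the choice $T=\sqrt\kappa$, for which $Z=Z_*$. By (11), $\rho=\Phi(\alpha)-\alpha\theta$, and Theorem 4 gives the result.

*The independent model.* Take a large fixed $T$, and let $Z,d,\tau$ be as in Section 4. Let $V$ be the maximum of

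$$w+(n-l)\theta-p\log d$$

over all partial rotations, where $w$ is the weight, $l$ the order and $p$ the number of paths.

A partial rotation corresponds to a matching of rows to columns. Its arcs give ordinary edges, the $n-l$ uncovered nodes give idle edges, and $p$ rows stay unmatched. Let $G$ be the bipartite graph with weights $\xi_{ij}+\log d$ on ordinary edges and $\theta+\log d$ on idle edges, edges of nonpositive weight being omitted. Since the bipartite matching polytope is integral,

$$V=\mu(G)-n\log d .$$

Put $\alpha_T=\mathbb EZ$, $\pi_T=\mathbb P(SS'>\kappa)$ and $\theta_T=\tau-\log d=\log(\alpha_T/\kappa)$. Replacing $\xi$ by $\eta$ and $\theta$ by $\theta_T$ turns $G$ into $G_n$. This changes $\mu(G)$ by at most $n|\theta-\theta_T|+o(n)$ in probability. By Theorem 4, $\mu(G_n)/n-\log d$ tends to

$$\alpha_T+\alpha_T\log\alpha_T-2\,\mathbb E[Z\log Z]+\pi_T\theta_T-(1-\alpha_T-\pi_T)\log d. \tag{12}$$

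Let $T\to\infty$. Then $Z\to Z_*$ and $Z\le E_1$, so $\alpha_T\to\alpha$, $\theta_T\to\theta$ and $\mathbb E[Z\log Z]\to\mathbb E[Z_*\log Z_*]$. Also

$$\alpha_T=\int_0^Te^{-z}\,\mathbb P(zS'<\kappa)\,dz=\mathbb P(E_1<T,\ SS'\le\kappa).$$

Hence $0\le1-\alpha_T-\pi_T\le e^{-T}$, while $\log d=2\log T+O(1)$. By (11), the expression (12) tends to $\psi(\theta)$. So for every $\varepsilon\in(0,1)$ and every sufficiently large fixed $T$,

$$|V/n-\psi(\theta)|\le\varepsilon\quad\text{whp}. \tag{13}$$

Clearly $\chi_{X^\circ}(\theta)\le V$. For the converse, take a partial rotation attaining $V$. The empty rotation shows that $V\ge n\theta$. Hence, by (4), whp

$$p\log d\le w-l\theta\le(2+|\theta|)n .$$

So $p\le\varepsilon n$ if $T$ is large. Lemma 2 with $k=\max(l,2)$ gives $\chi_{X^\circ}(\theta)\ge V-\varphi(\varepsilon)n-2|\theta|$ whp. Since $\varepsilon$ is arbitrary, the theorem follows. □

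We shall use the following fact three times. If random convex functions converge to $\psi$ in probability at every point, then their one-sided derivatives at $\theta$ converge in probability to $\psi'(\theta)$. Indeed, these derivatives lie between the difference quotients over $[\theta-\varepsilon,\theta]$ and $[\theta,\theta+\varepsilon]$.

**Theorem 6.** Assume (G), and let $A$ follow the independent or the symmetric model. Then, in probability,

$$\sup_\theta\left|\frac1n\,\#\Big\{i:\ \frac{\lambda_i(A)-b_n}{s_n}\le\theta\Big\}-\mathbb P\Big(\log\frac{F(W)}W\le\theta\Big)\right|\to0 .$$

*Proof.* By (2), the first term is the right derivative of $\chi_X/n$ at $\theta$. By Theorem 5 it tends to $\psi'(\theta)=1-\alpha=\mathbb P(W\ge\kappa)$. This equals the second term by (10). The convergence is uniform because the limit is a continuous distribution function. □

The function $\chi_A$ gives only upper bounds for its inessential coefficients. Lemma 2 supplies the matching lower bounds.

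**Theorem 7.** Assume (G), and let $A$ follow the independent or the symmetric model. Then, in probability,

$$\max_{2\le k\le n}\left|\frac{\delta_{n-k}(A)-kb_n}{ns_n}-\Phi\Big(\frac kn\Big)\right|\to0 .$$

*Proof.* Fix $\varepsilon\in(0,1)$. The continuous concave function $\Phi$ is the infimum of its tangents at interior points. By compactness there is a finite set $\Theta$ such that

$$\min_{\theta\in\Theta}\big(\psi(\theta)-(1-\beta)\theta\big)\le\Phi(\beta)+\varepsilon\qquad\text{for all }\beta\in[0,1].$$

Since $\delta_{n-k}(X)\le\chi_X(\theta)-(n-k)\theta$, Theorem 5 shows that whp $\delta_{n-k}(X)\le n\Phi(k/n)+2\varepsilon n$ for all $k$.

For the lower bound, fix $\alpha\in(0,1)$ and the corresponding $\theta$. Take a rotation attaining $\chi_{X^\circ}(\theta)$, and let $l$ be its order. Then $n-l$ is a subgradient of $\chi_{X^\circ}$ at $\theta$. Hence, in probability, $l=\alpha n+o(n)$ and the weight of this rotation is $n\Phi(\alpha)+o(n)$. By Lemma 2, whp

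$$\delta_{n-k}(X)\ge\delta_{n-k}(X^\circ)\ge n\big(\Phi(\alpha)-\varepsilon-\varphi(\varepsilon)\big)$$

for all $2\le k\le n$ with $|k/n-\alpha|\le\varepsilon/2$. Finitely many values of $\alpha$ cover all $k$. Since $\Phi$ is uniformly continuous, the result follows. □

**Remark.** The proofs apply equally to $X^\circ$. So Theorems 6 and 7 remain true when the diagonal of $A$ is replaced by $-\infty$, that is, when every selected employee must really change jobs.

**Example 8.** Let the entries be independent and standard normal, and put $L=\sqrt{2\log n}$. Then $s_n\sim1/L$, and the usual expansion of $b_n$ gives

$$\delta_{n-k}(A)=kL-\frac{k(\log\log n+\log4\pi)}{2L}+\frac nL\big(\Phi(k/n)+o(1)\big).$$

For $\kappa=1$ we have $\alpha\approx0.720$, $\theta\approx-0.328$ and $\Phi(\alpha)\approx0.426$. Thus about 72% of the eigenvalues exceed $b_n-0.328\,s_n$ when $n$ is large. In the symmetric model $\Phi(0.720)\approx0.615$. The two models therefore differ at this value of $k/n$, although both have $\Phi(1)=2\gamma-1$.

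### 5.2 Essential terms

The methods of [8, 12] solve JRP$(A,k)$ when the corresponding term of $\chi_A$ is essential. We show that this is rare for normal, exponential and similar matrices.

**Theorem 9.** Assume (G), let $a$ have a log-concave density, and let $A$ follow the independent model. Then the number of essential terms of $\chi_A$ is $o(n)$ in probability.

*Proof.* We count the distinct eigenvalues of $X$.

*Two density bounds.* Let $f_n$ be the density of $\xi_{ij}$ and fix $M>1$. Since $f_n$ is unimodal and $n\,\mathbb P(\xi_{ij}>x)\to e^{-x}$, it is nonincreasing on $[-M-1,\infty)$ for large $n$. Comparing it with its integrals over unit intervals gives

$$f_n(t)\le C_M/n\qquad\text{for }t\ge-M, \tag{14}$$

where $C_M$ depends only on $M$. The same comparison gives $f_n(2)/f_n(1)\ge e^{-3}$. Log-concavity now yields $f_n(t+h)\ge e^{-3}f_n(t)$ for $t\le0$ and $0\le h\le1$. Hence

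$$f_n(t)\le e^3\,\mathbb P(t<\xi_{ij}\le t+1)\qquad\text{for }t\le0. \tag{15}$$

*The cycle of an eigenvalue.* Almost surely no two rotations of the same order have the same weight. A tie between three rotations of different orders, at any $\theta$, imposes a linear equation on the entries. This equation is nontrivial because three distinct 0–1 vectors are never collinear. So almost surely exactly two rotations attain $\chi_X(\theta)$ at each eigenvalue $\theta$. Their orders differ by its multiplicity.

Regard these two rotations as perfect matchings with ordinary and idle edges, loops being ordinary edges. They differ by a single alternating cycle, since otherwise switching one cycle would give a third optimum. This cycle determines $\theta$.

*Counting incidences.* Fix a bounded interval $I$ and an integer $q\ge1$. An *incidence* is an eigenvalue $\theta\in I$ of multiplicity at most $q$, together with an ordinary edge $ij'$ of its cycle. As in isolation arguments [6], we condition on all entries except $\xi_{ij}$.

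Let $t_{ij}(\theta)$ be the best value of $w+(n-k)\theta$ over rotations avoiding $(i,j)$, minus the best value over rotations using $(i,j)$ with the term $\xi_{ij}$ left out. This function is piecewise linear and independent of $\xi_{ij}$. If $\xi_{ij}>t_{ij}(\theta)$, every optimal rotation at $\theta$ uses $(i,j)$.

At an incidence we have $t_{ij}(\theta)=\xi_{ij}$, and $t_{ij}$ is linear near $\theta$ with nonzero slope of absolute value at most $q$. Change variables on each linear piece. It follows that the expected number of incidences with $\xi_{ij}$ in a set $B$ is at most

$$q\sum_{i,j}\int_I\mathbb E\big[f_n(t_{ij}(\theta));\ t_{ij}(\theta)\in B\big]\,d\theta. \tag{16}$$

For $B=[-M,\infty)$, this is at most $q|I|C_Mn$ by (14).

For $B=(-\infty,-M)$, apply (15). At each $\theta$, the sum of the expectations in (16) is at most $e^3$ times the expected number of arcs of weight at most $1-M$ in an optimal rotation. An optimal rotation has weight at least $-n|\theta|$, so it has at most $(\sum\xi_{ij}^++n|\theta|)/(M-1)$ such arcs. By (4), the bound (16) is then at most $qC_In/(M-1)$, where $C_I$ depends only on $I$.

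*Conclusion.* Fix $\ell$, and consider cycles with fewer than $\ell$ ordinary edges, all of weight at least $-M$. There are $O(n^p)$ possible cycles with $p$ ordinary edges, and each satisfies the weight condition with probability $O(n^{-p})$. So the expected number of such cycles is $O(1)$.

At most $n/q$ distinct eigenvalues have multiplicity above $q$. Hence the expected number of distinct eigenvalues in $I$ is at most

$$\frac nq+\frac{qC_I\,n}{M-1}+\frac{q|I|C_M\,n}\ell+O(1).$$

Choosing $q$, $M$ and $\ell$ large, in this order, shows that it is $o(n)$. By Theorem 6, the proportion of eigenvalues outside $I$ is whp as small as we wish if $I$ is large. □

### 5.3 Ordinary eigenvalues

The law of Theorem 6 also occurs in linear algebra.

**Theorem 10.** Assume (G) with $s(t)\to\infty$, and let $A$ follow the independent model. Let $\omega_{ij}$ be uniform on the unit circle, independent of each other and of $A$. Let $z_1,\dots,z_n$ be the eigenvalues of the complex matrix $B=(\omega_{ij}e^{a_{ij}})$. Then for every real $\theta$, in probability,

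$$\frac1n\,\#\Big\{i:\ \frac{\log|z_i|-b_n}{s_n}\le\theta\Big\}\to\mathbb P\Big(\log\frac{F(W)}W\le\theta\Big),\qquad W=E_1E_2 .$$

*Proof.* Consider the convex function

$$J(\theta)=\frac1n\sum_i\max\Big(\theta,\frac{\log|z_i|-b_n}{s_n}\Big).$$

As in Theorem 6, it suffices to show that $J(\theta)\to\psi(\theta)$ in probability. By Jensen's formula, $nb_n+ns_nJ(\theta)$ is the mean of $\log|\det(B-zI)|$ over the circle $\log|z|=b_n+s_n\theta$.

*A lower bound for the mean.* If $\omega$ is uniform on the unit circle, then $\mathbb E\log|c_0+c_1\omega|=\log\max(|c_0|,|c_1|)$. By induction, a multi-affine polynomial in the $\omega_{ij}$ has expected log-modulus at least the log-modulus of any of its coefficients.

The monomials of $\det(B-zI)$ in the $\omega_{ij}$ correspond to rotations, and the largest coefficient has modulus $\exp\chi_A(\log|z|)$. Therefore

$$\mathbb E[J(\theta)\mid A]\ge\chi_X(\theta)/n. \tag{17}$$

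*An upper bound for all phases.* Fix $\varepsilon\in(0,1)$ and take $d$, $G$ and $V$ as in (13). Let $y$ be an optimal cover of $G$. Increase each $y(i)$ by $(\xi_{ii}+\log d)^+$. By (4), the total of $y$ is now $V+n\log d+O(1)$ in probability.

Divide row $i$ of $B-zI$ by $\exp(b_n-s_n\log d+s_ny(i))$, and divide column $j$ by $\exp(s_ny(j'))$. By the cover inequalities and $y\ge0$, the moduli in row $i$ now sum to at most $1+R_i$, where

$$R_i=\sum_j\min\big(1,\ e^{a_{ij}-b_n+s_n\log d}\big).$$

The modulus of a determinant is at most the product of these row sums. Hence, whatever the phases are,

$$J(\theta)\le\frac{V+O(1)}n+\frac1{ns_n}\sum_iR_i. \tag{18}$$

We claim that $\mathbb ER_i=O(1)$. Put $t=n/(2d)$. By (G), $U(t)\le b_n-s_n\log d$ for large $n$. Choose $t_1$ so that $s\ge2$ on $[t_1,\infty)$. Then

$$U(te^{-j})\le U(t)-2j\qquad\text{for integers }0\le j\le j_1=\lfloor\log(t/t_1)\rfloor .$$

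Write $a=U(e^{E_1})$ and split according to the value of $E_1$. This gives

$$\mathbb E\min\big(1,e^{a-U(t)}\big)\le\frac1t+\sum_{0\le j<j_1}\frac{e^{j+1}}t\,e^{-2j}+e^{-2j_1}=O(1/t),$$

which proves the claim.

Since $s_n\to\infty$, (13) and (18) show that whp $A$ is such that $J(\theta)\le\psi(\theta)+2\varepsilon$ for all phases. By (17) and Theorem 5, whp also $\mathbb E[J(\theta)\mid A]\ge\psi(\theta)-\varepsilon$. For such $A$, the variable $\psi(\theta)+2\varepsilon-J(\theta)$ is nonnegative and has conditional mean at most $3\varepsilon$. Markov's inequality completes the proof, since $\varepsilon$ is arbitrary. □

**Example 11.** Let the entries of $B$ be independent and rotation invariant, with $\mathbb P(|b_{ij}|>x)=\exp(-(\log x)^\beta)$ for $x\ge1$, where $0<\beta<1$. Theorem 10 applies with $b_n=(\log n)^{1/\beta}$ and $s_n\sim\beta^{-1}(\log n)^{1/\beta-1}$.

## References

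[1] Akian, M., R. Bapat and S. Gaubert, Non-archimedean valuations of eigenvalues of matrix polynomials. *Linear Algebra Appl.* **498** (2016), 592–627.

[2] Aldous, D., Asymptotics in the random assignment problem. *Probab. Theory Related Fields* **93** (1992), 507–534.

[3] Aldous, D., The ζ(2) limit in the random assignment problem. *Random Structures Algorithms* **18** (2001), 381–418.

[4] Aldous, D., Percolation-like scaling exponents for minimal paths and trees in the stochastic mean field model. *Proc. R. Soc. A* **461** (2005), 825–838.

[5] Balinski, M.L., Integer programming: methods, uses, computation. *Management Science* **12** (1965), 253–313.

[6] Beier, R. and B. Vöcking, Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* **35** (2006), 855–881.

[7] Bordenave, C., P. Caputo and D. Chafaï, Spectrum of non-Hermitian heavy tailed random matrices. *Comm. Math. Phys.* **307** (2011), 513–560.

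[8] Burkard, R.E. and P. Butkovič, Finding all essential terms of a characteristic maxpolynomial. *Discrete Appl. Math.* **130** (2003), 367–380.

[9] Butkovič, P. and S. Lewis, On the job rotation problem. *Discrete Optimization* **4** (2007), 163–174.

[10] Cuninghame-Green, R.A., The characteristic maxpolynomial of a matrix. *J. Math. Anal. Appl.* **95** (1983), 110–116.

[11] Gamarnik, D., T. Nowicki and G. Swirszcz, Maximum weight independent sets and matchings in sparse random graphs. Exact results using the local weak convergence method. *Random Structures Algorithms* **28** (2006), 76–106.

[12] Gassner, E. and B. Klinz, A f*ast parametric assignment algorithm with applications in max-algebra*. *Networks* **55** (2010), 61–77.

[13] de Haan, L. and A. Ferreira, *Extreme Value Theory: An Introduction* (Springer, New York, 2006).

[14] Houdayer, J., J.H. Boutet de Monvel and O.C. Martin, Comparing mean field and Euclidean matching problems. *Eur. Phys. J. B* **6** (1998), 383–393.

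[15] Kiani, D. and H. Tavakolipour, Properties of the tropical characteristic polynomial of symmetric matrices. arXiv:2607.10922 (2026).

[16] Lifshits, M.A. and A.A. Tadevosian, On the maximum of random assignment process. *Statist. Probab. Lett.* **187** (2022), 109530.

[17] Linusson, S. and J. Wästlund, A proof of Parisi's conjecture on the random assignment problem. *Probab. Theory Related Fields* **128** (2004), 419–440.

[18] Mathieu, C. and D.B. Wilson, The min mean-weight cycle in a random network. *Combin. Probab. Comput.* **22** (2013), 763–782.

[19] Mézard, M. and G. Parisi, Replicas and optimization. *J. Physique Lett.* **46** (1985), L771–L778.

[20] Moharrami, M., C. Moore and J. Xu, The planted matching problem: phase transitions and exact results. *Ann. Appl. Probab.* **31** (2021), 2663–2720.

[21] Mordant, G. and J. Segers, Maxima and near-maxima of a Gaussian random assignment field. *Statist. Probab. Lett.* **173** (2021), 109087.

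[22] Nair, C., B. Prabhakar and M. Sharma, Proofs of the Parisi and Coppersmith–Sorkin random assignment conjectures. *Random Structures Algorithms* **27** (2005), 413–444.

[23] Tao, T. and V. Vu, Random matrices: universality of ESDs and the circular law (with an appendix by M. Krishnapur). *Ann. Probab.* **38** (2010), 2023–2065.

[24] Wästlund, J., Replica symmetry of the minimum matching. *Ann. of Math.* **175** (2012), 1061–1091.
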